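# Minimax Rates for Proximal Mediation Analysis with Many Proxies of a Hidden Recanting Witness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Bai and Cui (2026) identify a path-specific effect from two proxies of a hidden recanting witness, and obtain root-$n$ inference when four bridge functions can be learned fast enough. We determine what is achievable when the proxies have dimension $k$ and their strength is unrestricted. We consider a randomized treatment, a binary mediator, a bounded outcome and no covariates. The proxies have bounded second moments, the conditional mean of the outcome proxy varies in at most $d$ dimensions, and the bridge functions are affine with bounded coefficient norms. For every fixed $d$, the minimax rate is $\min\{1,(k^{1-1/(4d)}/n)^{1/2}\}$, with no logarithmic gap. The lower bound holds among laws that satisfy all of Wu, Bai and Cui's identifying assumptions. In the corresponding model with an ordinary hidden confounder, the minimax rate has $2d+1$ in place of $4d$. A hidden recanting witness is therefore polynomially harder to adjust for than a hidden confounder of the same dimension.

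## 1 Introduction

Mediation analysis asks how much of the effect of a treatment $A$ on an outcome $Y$ passes through a mediator $M_2$. A treatment-induced common cause $M_1$ of $M_2$ and $Y$ is called a recanting witness (Avin et al., 2005). In its presence natural effects are not identified, but the effect along $A\to M_2\to Y$ is, provided $M_1$ is recorded (Miles et al., 2020). That effect equals $\psi-E[Y(0)]$, where
$$
\psi=E\big[Y\big(M_2(M_1(0),1),\,M_1(0),\,0\big)\big].
$$

Proximal causal inference replaces a hidden variable by two proxies $Z$ and $W$ (Miao et al., 2018; Cui et al., 2024). Dukes et al. (2023) and Bai et al. (2026) apply it to mediation under baseline confounding, and Zhang et al. (2026) apply it to interventional effects. Wu, Bai and Cui (2026), henceforth WBC, treat the case in which the witness itself is hidden. They identify $\psi$ through two nested pairs of bridge functions, and show that a multiply robust estimator is root-$n$ consistent if certain products of nuisance errors are $o(n^{-1/2})$.

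An analyst who does not know what the witness consists of has reason to use many proxies. For a hidden confounder, Deaner (2021) exploits the resulting low rank in a linear model and gives conditions for root-$n$ inference. Kallus et al. (2021) show that correctly specified bridge classes suffice for consistency. Their uniform deviation argument gives errors of order $\sqrt{k/n}$ for $k$-dimensional classes. Bennett et al. (2023) obtain root-$n$ inference under a further source condition, while Wang et al. (2026) and Graham and Rotnitzky (2026) study inference under weak identification. To our knowledge, the dependence of the optimal rate on the latent dimension is unknown, even for a confounder.

In this paper, we find that dependence for both problems. In the models of Sections 2 and 5, which have bounded second moments, affine bridge functions of bounded norm and a fixed latent dimension $d$, the squared minimax rates are as follows, truncated at one.

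| Hidden variable | Dimension $d$ | $d=1$ |
|---|---|---|
| Recanting witness | $k^{1-1/(4d)}/n$ | $k^{3/4}/n$ |
| Confounder | $k^{1-1/(2d+1)}/n$ | $k^{2/3}/n$ |

Thus no estimator of $\psi$ is uniformly root-$n$ consistent in this model once $k\to\infty$, however slowly. On the other hand, the rate $\sqrt{k/n}$ can be improved by a power of $k$, and consistency is possible with fewer observations than proxies.

The lower bounds use information percolation (Evans et al., 2000; Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020). The upper bounds combine the iteration of Lanczos (1950) with unbiased estimates of matrix polynomials, as in Robins et al. (2008) and Kong and Valiant (2018). Exponents governed by a number of latent components also arise in the moment comparisons of Wu and Yang (2020). The new ingredients are the least favorable causal models and the arguments that yield the orders $4d$ and $2d+1$.

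Section 2 states the model. Section 3 gives the lower bound, and Section 4 constructs an estimator that attains it. Section 5 treats hidden confounders, and Section 6 discusses open questions. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

We observe $n$ independent copies of $(A,Z,W,M_2,Y)$, with $P(A=1)=1/2$, $M_2\in\{-1,1\}$ and $Z,W\in\mathbb R^k$. Write $E_a$ for expectation given $A=a$, and $p_a$ for the law of $M_1$ given $A=a$. Let
$$
\pi_a(m\mid u)=P(M_2=m\mid M_1=u,A=a),\qquad \mu(m,u)=E_0[Y\mid M_2=m,M_1=u].
$$
Under the positivity, ignorability and cross-world conditions of Miles et al. (2020), which are Assumptions 2.1–2.3 of WBC,
$$
\psi=E_0\Big[\sum_m\pi_1(m\mid M_1)\,\mu(m,M_1)\Big].\tag{2.1}
$$
We work with (2.1). Since $E[Y(0)]=E_0Y$ is estimable at rate $n^{-1/2}$, our rates also apply to the path-specific effect. Norms are Euclidean or operator norms, and
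$$
\rho_D=\min\Big\{1,\ \big(k^{1-1/D}/n\big)^{1/2}\Big\}.
$$

### 2.2 Identification with a hidden recanting witness

**Assumption 2.1 (Proxies).** $Z\perp\!\!\!\perp(Y,M_2)\mid M_1,A$ and $W\perp\!\!\!\perp(A,Z,M_2)\mid M_1$.

**Assumption 2.2 (Positivity and boundedness).** Almost surely, $|Y|\le1$, $\pi_a\ge1/B$, $1/B\le dp_0/dp_1\le B$, $E[ZZ^\top\mid M_1,A]\preceq BI$ and $E[WW^\top\mid M_1]\preceq BI$.

**Assumption 2.3 (Latent dimension).** $E[W\mid M_1]$ lies almost surely in an unknown affine subspace of dimension at most $d$.

**Assumption 2.4 (Bridge functions).** There are affine functions $h_0(\cdot,m)$, $h_1$, $q_1$ and $q_0(\cdot,m)$, whose coefficient vectors (including intercepts) have norm at most $B$, such that
$$
\begin{aligned}
E[h_0(W,m)\mid M_1]&=\mu(m,M_1), & E[h_1(W)\mid M_1]&=\textstyle\sum_m\pi_1(m\mid M_1)\mu(m,M_1),\\
E_1[q_1(Z)\mid M_1]&=\frac{dp_0}{dp_1}(M_1), & E_0[q_0(Z,m)\mid M_1]&=\frac{\pi_1(m\mid M_1)}{\pi_0(m\mid M_1)}.
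\end{aligned}
$$

Let $\mathcal P(k,d,B)$ be the class of laws satisfying Assumptions 2.1–2.4. Assumption 2.1 is that of WBC. The equations in Assumption 2.4 imply their observed bridge equations, and are equivalent to them under their completeness conditions (WBC, Propositions 3.1 and 3.3). Assumption 2.3 holds if $W$ follows a linear factor model in a $d$-dimensional witness, or if the witness has $d+1$ states.

Conditioning on $M_1$ gives $\psi=E_0h_1=E_0[q_0Y]$. It also gives, for any affine $g_1$ and $g_0(\cdot,m)$,
$$
E_0g_1(W)-\psi=E_1\big[q_1\{g_1(W)-g_0(W,M_2)\}\big]+E_0\big[q_0\{g_0(W,M_2)-Y\}\big].\tag{2.2}
$$

**Remark 2.1.** Affinity is no restriction for categorical proxies. Code a proxy with $k$ levels as $\sqrt k$ times its indicator vector. Every function of it is then linear, with coefficient norm at most its supremum. The second-moment condition says that each level has conditional probability at most $B/k$.

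## 3 A lower bound with hidden recanting witnesses

On $\mathcal P(k,d,B)$, the influence function of WBC has variance bounded in terms of $B$ alone. An oracle who knows the bridge functions therefore attains the rate $n^{-1/2}$ for every $k$. No estimator can match this oracle.

**Theorem 3.1 (Lower bound).** *Let $d\ge1$ and $B\ge4$. There is $c_d>0$ such that, for all $k\ge d$, all $n\ge1$ and every estimator $\hat\psi$,*
$$
\sup_{P\in\mathcal P(k,d,B)}P\big(|\hat\psi-\psi|\ge c_d\,\rho_{4d}\big)\ge\frac13 .
$$
*The bound remains true if the supremum is restricted to laws that have a witness with $d+2$ states, proxies with finite support and bridge functions bounded by $3$, and that satisfy Assumptions 2.1–2.3 and 3.1–3.5 of WBC, including all four completeness conditions.*

The construction divides each proxy into $d$ blocks and gives every coordinate an unknown sign. In the treated arm, the associations between blocks form a chain,
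$$
W_1-Z_1-W_2-Z_2-\cdots-W_d-Z_d .
$$
Among these blocks, only $W_1$ has a mean that carries information about the unknown signs. The sign of $\psi$ is visible only in how the mediator modifies the last association. An informative statistic must travel to the end of the chain and back, which takes $4d$ observations with overlapping coordinates. The control arm is designed so that the other bridge equations hold without providing a shorter route.

**Remark 3.1.** Theorem 3.1 does not contradict Theorem 4.3 of WBC, which assumes rates for the nuisance estimators. It shows that their identifying assumptions and boundedness do not yield a root-$n$ rate uniformly in $k$. The least favorable loadings of $W$ have size of order $\rho_{4d}^{1/2}$. They do not shrink when $n\le k^{1-1/(4d)}$, and they become weak for larger $n$.

## 4 Minimax estimation

### 4.1 Estimating polynomials in the moment matrices

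Pair the observations, replace $W$ by its difference from the partner's $W$, and discard the partner. This preserves $\psi$ and Assumptions 2.1–2.4, at the cost of halving $n$ and enlarging $B$. We may therefore assume that $EW=0$, so that $E[W\mid M_1]$ lies in a linear subspace $\mathcal W$ of dimension at most $d$.

Let $\xi=(1,Z)\in\mathbb V_Z=\mathbb R^{k+1}$ and $\varphi=(1,W,Y)\in\mathbb V_W=\mathbb R^{k+2}$. Let $e_0\in\mathbb V_Z$ and $e_1\in\mathbb V_W$ be the coordinate vectors of the two intercepts, and $e_Y$ that of $Y$. For $i=(a,m)$, put
$$
K_i=E_a\big[I(M_2=m)\,\xi\varphi^\top\big].
$$
We view $K_i$ as an operator on $\mathbb V_Z\oplus\mathbb V_W$ that vanishes on $\mathbb V_Z$.

Suppose we have pilot estimates $\tilde K_i$ of bounded rank and a scale $\tau>0$. Set $\Delta_i=(K_i-\tilde K_i)/\tau$. Let $V_0$ be the span of $e_0,e_1,e_Y$ and all rows and columns of the pilots, and let $\Pi$ project onto $V_0^\perp$. Fix an orthonormal basis $\mathcal B$ of $V_0$ that contains $e_0,e_1,e_Y$ and whose elements each lie in one of the two summands.

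A *word* is a product of at most $4d$ factors from $\{\Delta_i,\Delta_i^\top,\Pi\}$, possibly empty. A *formula* is a formal sum $f=\sum c_{w,e}\,we$ over words $w$ and $e\in\mathcal B$. Its *size* is $|f|=\sum|c_{w,e}|$. The value of a formula, also written $f$, is an unknown vector. Nevertheless, inner products between formulas can be estimated accurately.

**Proposition 4.1.** *Let $X_i$ be at most four random $(k+1)\times(k+2)$ matrices computed from one observation. Suppose that $K_i=EX_i$ has rank at most $d+2$, and that $E(u^\top X_iv)^2\le C_0\|u\|^2\|v\|^2$ for all $u,v$. Let $\alpha\in(0,1)$ and $n\ge16d$. There are constants $C_1,C_2$, depending only on $(C_0,d,\alpha)$, such that the following holds with $\tau=C_1\sqrt{k/n}$ and $\gamma=C_2/\sqrt k$.*

*From the data one can compute pilots of rank at most $d+2$ and a bilinear form $[\cdot,\cdot]$ on formulas such that, with probability at least $1-\alpha$,*
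$$
\max_i\|\Delta_i\|<1,\qquad \big|[f,g]-\langle f,g\rangle\big|<\gamma|f||g|\quad\text{for all nonzero formulas }f,g.\tag{4.1}
$$

### 4.2 The estimator

Identify an affine function of $W$ with a vector of $\mathbb V_W$ orthogonal to $e_Y$. Candidate bridge functions $g=(g_{0,-1},g_{0,1},g_1)$ have the three residual vectors
$$
R(g)=\Big(\{K_{0m}(g_{0m}-e_Y)\}_{m=\pm1},\ \sum_mK_{1m}(g_1-g_{0m})\Big).
$$
Assumptions 2.1 and 2.4 give $R(h)=0$, and (2.2) gives
$$
|E_0g_1(W)-\psi|\le\sqrt3\,B\,\|R(g)\|.\tag{4.2}
$$
Put
$$
\delta=k^{-1/(8d)},\qquad\varepsilon=\tau\delta,\qquad \bar w=\max_{a,m}\big\|E_a[I(M_2=m)W]\big\|.
$$
The next result shows that formulas of controlled size nearly solve the nested equations.

**Proposition 4.2.** *Let $P\in\mathcal P(k,d,B)$ with $EW=0$, and suppose that (4.1) holds and $\bar w>\varepsilon$. Then there is $g$ with $\|R(g)\|\le C\varepsilon$ whose components have norm at most $B$ and are values of formulas of size at most $C\delta^{-(2d-1)}$. These formulas use words of length at most $3d-2$, and $C$ depends only on $d$ and $B$.*

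This suggests the following procedure.

1. Estimate $\bar w$. If the estimate is at most a constant times $\varepsilon$, return a plug-in estimate of $\sum_mP(M_2=m\mid A=1)\,E_0[Y\mid M_2=m]$.
2. Otherwise, consider candidates with components $g^0+\Pi f$. Here $g^0\in V_0\cap\mathbb V_W$ is orthogonal to $e_Y$, and $f$ is a $\mathbb V_W$-valued formula with words of length at most $3d-2$. Since
$$
K_i(g^0+\Pi f)=\tilde K_ig^0+\tau\Delta_i(g^0+\Pi f),\tag{4.3}
$$
each component $r$ of $R(g)/\tau$ is a formula with known coefficients.
3. Minimize $\sum_r[r,r]$ over candidates for which all components of $g$ and $R(g)/\tau$ have size at most $N=C\delta^{-(2d-1)}$.
4. For the minimizer $\hat g$, return the estimate of $\sum_m\langle e_0,K_{0m}\hat g_1\rangle$ obtained from (4.3) and $[\cdot,\cdot]$.

The number of variables in the optimization depends only on $d$. The candidate bridge functions are never evaluated; only their moments are estimated.

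**Theorem 4.1 (Upper bound).** *Fix $d\ge1$, $B$ and $\alpha\in(0,1)$. There is $C=C(d,B,\alpha)$ such that, for all $k$ and $n$, some estimator satisfies*
$$
\sup_{P\in\mathcal P(k,d,B)}P\big(|\hat\psi-\psi|>C\rho_{4d}\big)\le\alpha .
$$
*When $\rho_{4d}$ is below a constant, the procedure above is such an estimator.*

For $B\ge4$ and $k\ge d$, Theorems 3.1 and 4.1 show that $\rho_{4d}$ is the minimax rate. In particular, uniformly consistent estimation is possible if and only if $n/k^{1-1/(4d)}\to\infty$. The interval $\hat\psi\pm C\rho_{4d}$ has uniform coverage $1-\alpha$.

## 5 Comparison with a hidden confounder

Now let $U$ be a hidden confounder of a binary treatment $A$, and let the target be $\theta=E\{E[Y\mid U,A=1]\}$. Let $\mathcal C(k,d,B)$ be the class of laws with the following properties.

- $Z\perp\!\!\!\perp Y\mid U,A$ and $W\perp\!\!\!\perp(A,Z)\mid U$.
- $|Y|\le1$, $P(A=1\mid U)\ge1/B$, $E[ZZ^\top\mid U,A]\preceq BI$ and $E[WW^\top\mid U]\preceq BI$.
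- $E[W\mid U]$ lies in an affine subspace of dimension at most $d$.
- There are affine $h$ and $q$, with coefficient norms at most $B$, such that $E[h(W)\mid U]=E[Y\mid U,A=1]$ and $E[Aq(Z)\mid U]=1$.

**Theorem 5.1 (Hidden confounder).** *For fixed $d\ge1$ and $B\ge4$, and all $k\ge d$, the minimax rate for $\theta$ over $\mathcal C(k,d,B)$ is $\rho_{2d+1}$. That is, the displayed bounds of Theorems 3.1 and 4.1 hold with $(\theta,\mathcal C,\rho_{2d+1})$ in place of $(\psi,\mathcal P,\rho_{4d})$.*

The same gap appears between two mediation estimands in a single model. The interventional mean (VanderWeele et al., 2014; Zhang et al., 2026) is
$$
\psi^{\rm int}=\sum_mP(M_2=m\mid A=1)\,E_0\mu(m,M_1).
$$
Let $\mathcal P'\subset\mathcal P(k,d,B)$ contain the laws for which there are also affine $q(\cdot,m)$, of coefficient norm at most $B$, with $E_0[q(Z,m)\mid M_1]=1/\pi_0(m\mid M_1)$.

**Corollary 5.1.** *Let $B\ge4$ and $k\ge d$. Over $\mathcal P'$, the mean $\psi^{\rm int}$ is estimable at rate $\rho_{2d+1}$, whereas the minimax rate for $\psi$ is $\rho_{4d}$.*

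## 6 Discussion

We have obtained exact minimax rates in two proximal models with many proxies and affine bridge functions. With a confounder, the treatment and the outcome supply information from opposite ends of one chain. With a recanting witness, the equations in the two arms can be coupled at the far end of a chain, which nearly doubles the order of the polynomials needed.

Several questions remain. First, our lower bound uses both optional edges in the graph of WBC, $A\to Z$ and $W\to Y$, and it uses categorical proxy noise. Excluding an edge or assuming Gaussian noise may permit faster rates. Second, the result is exact in the dimension $d$ but not in the number of witness states, because the least favorable witness has $d+2$ states rather than $d+1$. Third, our estimators use $d$ and $B$, and we make no claim about computation time. Adaptation, baseline covariates and continuous mediators are left open.

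## Supplementary Material

Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$, $B$ and $\alpha$.

### S1 An information bound

Take at most $3d$ disjoint blocks of $\kappa$ vertices each, and a root vertex $o$. Set $\sigma_o=1$. Let the other $\sigma_v$ and a further variable $\beta$ be independent fair signs.

Given these signs, the observations are independent and identically distributed. Each has a *design*, independent of the signs, consisting of two distinct blocks and independent uniform vertices $z,w$ in them. It also has a response $O\in\{-1,1\}^4$, whose density with respect to the uniform law is
$$
1+\epsilon\sum_{l=1}^4g_l(O)X_l .\tag{S1}
$$
Each $g_l$ has mean zero and $|g_l|\le1$. Each $X_l$ is $1$, or $\sigma_v\sigma_{v'}$ (a *plain edge*), or $\beta\sigma_v\sigma_{v'}$ (a *twisted edge*), for distinct $v,v'\in\{o,z,w\}$. The design determines $g_l$ and the form of $X_l$. If $g_l=0$, we take $X_l=1$.

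**Lemma S1.** *Suppose that every possible cycle through $o$ with an odd number of twisted edges has length at least $D\ge2$. There is $c>0$, depending only on $d$, such that the following holds. If $\epsilon\le1/8$ and $n\epsilon^2\le c\kappa^{1-1/D}$, then the laws of the data given $\beta=1$ and given $\beta=-1$ are within $1/4$ in total variation.*

*Proof.* Generate each response by drawing $l$ uniformly and then using the density $1+4\epsilon g_lX_l$. Reveal $l$. Observation $t$ is now a noisy function of a single sign $X_t$. For two laws $Q,Q'$ of that sign, the resulting response laws satisfy
$$
\mathrm{KL}\le\chi^2\le32\epsilon^2(E_QX_t-E_{Q'}X_t)^2\le\eta\,\mathrm{KL}(Q\|Q'),\qquad\eta=64\epsilon^2,
$$
by Pinsker's inequality.

Let $\mathcal R$ collect all designs, all labels and the other responses. The last display gives $I(\beta;O_t\mid\mathcal R)\le\eta\,I(\beta;X_t\mid\mathcal R)$. The right side is the information in a response that reveals $X_t$ with probability $\eta$ and otherwise reveals nothing. Replacing the responses in this way, one at a time, cannot decrease the information about $\beta$.

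The revealed edges form a multigraph independent of the signs. Call a cycle odd if it has an odd number of twisted edges. If there is no odd cycle, propagation along a spanning forest gives signs $\bar\sigma$, with $\bar\sigma_o=1$, such that $\bar\sigma_v\bar\sigma_{v'}=-1$ on twisted edges and $+1$ on plain edges. The map $(\beta,\sigma)\mapsto(-\beta,\bar\sigma\sigma)$ preserves the prior and all revealed values, so these values are independent of $\beta$. Hence
$$
I(\beta;\text{data})\le(\log2)\,P(\text{an odd cycle is revealed}).
$$

One observation reveals a specified edge with probability at most $\eta/\kappa$ if the edge meets the root, and at most $\eta/\kappa^2$ otherwise. Put $x=3dn\eta/\kappa$. The expected number of revealed cycles of length $\ell$ is then at most $x^\ell$ for cycles avoiding $o$, and at most $\kappa x^\ell$ for cycles through $o$. The probability above is therefore at most
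$$
\sum_{\ell\ge2}x^\ell+\kappa\sum_{\ell\ge D}x^\ell,
$$
which is at most $1/32$ for small $c$. Finally, Pinsker's inequality gives $\mathrm{TV}^2\le2I(\beta;\text{data})\le1/16$. ∎

### S2 Proof of Theorem 3.1

**The proxies.** Let $\kappa=\lfloor k/d\rfloor$, and divide the first $d\kappa$ coordinates into $d$ blocks. Given signs $\sigma_v$ and numbers $f_1,\dots,f_d\in[-1,1]$, generate a *proxy with profile $f$* as follows. Draw a uniform coordinate $v$, say in block $j$. Draw a sign $s$ with mean $\sigma_vf_j$. Output $\sqrt{d\kappa}\,s\,\mathbf e_v$, where $\mathbf e_v$ is the standard basis vector.

The second-moment matrix of this proxy is at most $I$, and its mean is linear in $f$. Let $\Lambda$ be the linear function with coefficients $\sigma_v/\sqrt{d\kappa}$. It has coefficient norm one, takes the values $\pm1$, and has mean $d^{-1}\sum_jf_j$.

We use three independent collections of signs: for $W$, for $Z$ in the treated arm, and for $Z$ in the control arm. Call the corresponding linear functions $\Lambda_W$, $\Lambda_1$ and $\Lambda_0$.

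**The witness.** Let $p_1$ be uniform on $d+2$ states, and write $\langle f,g\rangle=E_1[fg]$. Single out three states. Let $\zeta$ equal $(1,-2,1)$ on them and zero elsewhere. Let $\chi_d$ have unit norm, be proportional to $(-1,0,1)$ on them, and vanish elsewhere. Let $\chi_1,\dots,\chi_{d-1}$ be an orthonormal basis of the mean-zero functions that are constant on the three states.

The functions $1,\zeta,\chi_1,\dots,\chi_d$ are orthogonal. Moreover, $\zeta\chi_d=\chi_d$, and $\zeta\chi_j=a_j\zeta$ for $j<d$ and some constants $a_j$. Put $\chi_0=0$, $\omega_j=\chi_j-\chi_{j-1}$ and $\chi_+=\sum_j\chi_j$. Then $\sum_j\omega_j=\chi_d$, and
$$
\langle\chi_+,\omega_j\rangle=1_{j=1},\qquad\langle\chi_i,\omega_j\rangle=1_{i=j}-1_{i=j-1},\qquad\langle\zeta\chi_i,\omega_j\rangle=1_{i=j=d}.\tag{S2}
$$

Let $b=1/(4d)$, and let $\lambda>0$ be sufficiently small in terms of $d$. Define
$$
F_1=\Big(1+b\lambda\sum_{j<d}a_j\Big)\zeta+b\lambda\chi_+,\qquad F_i=-b\lambda\chi_{i-1}\quad(2\le i\le d).
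$$
Then $\sum_iF_i=\zeta(1+b\lambda\chi_+)$, and
$$
\langle F_i,1\rangle=0,\qquad\langle F_i,\chi_d\rangle=b\lambda1_{i=1},\qquad\langle F_i,\omega_j\rangle=b\lambda(1_{i=j}-1_{i=j+1}).\tag{S3}
$$

**The model.** Use independent errors for the following mechanisms.

- $p_0=(1+b\lambda\chi_+)p_1$.
- $\pi_0=1/2$ and $\pi_1(m\mid\cdot)=(1+bm\beta\zeta)/2$.
- $W$ has profile $(\lambda\omega_j)_j$.
- $Z$ has profile $(\lambda\chi_i)_i$ if $A=1$, and profile $(F_i/\{4(1+b\lambda\chi_+)\})_i$ if $A=0$.
- $Y$ is a sign, which is fair if $A=1$. If $A=0$, $M_2=m$, and $W$ has sign $s$ at coordinate $w$ in block $j$, its mean is $b\lambda m\chi_d/(1+s\sigma_w\lambda\omega_j)$.

For small $\lambda$ these are valid distributions, and Assumptions 2.1–2.3 hold with $B=4$. Averaging over $W$ gives $\mu(m,\cdot)=b\lambda m\chi_d$, so $\sum_m\pi_1\mu=b^2\lambda\beta\chi_d$. Assumption 2.4 holds with
$$
h_0=\tfrac m4\Lambda_W,\qquad h_1=\tfrac{b\beta}4\Lambda_W,\qquad q_1=1+\tfrac14\Lambda_1,\qquad q_0=1+m\beta\Lambda_0 .
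$$
By (2.1), $\psi=\beta b^3\lambda^2$.

**The observed law.** Suppose that $Z$ has sign $t$ at vertex $z$ in block $i$, and $W$ has sign $s$ at vertex $w$ in block $j$. By (S2), the density of $(t,s,m,y)$ in the treated arm is
$$
\begin{aligned}
&E_1\big[(1+bm\beta\zeta)(1+t\sigma_z\lambda\chi_i)(1+s\sigma_w\lambda\omega_j)\big]\\
&\qquad=1+\lambda^2ts\,\sigma_z\sigma_w\{1_{i=j}-1_{i=j-1}+bm\beta1_{i=j=d}\}.
\end{aligned}
$$
By (S2) and (S3), the density in the control arm is
$$
\begin{aligned}
&E_1\big[(1+b\lambda\chi_++t\sigma_zF_i/4)(1+s\sigma_w\lambda\omega_j+ymb\lambda\chi_d)\big]\\
&\qquad=1+b\lambda^2\Big\{b\,ym+s\sigma_w1_{j=1}+\tfrac b4\,ymt\,\sigma_z1_{i=1}+\tfrac14\,ts\,\sigma_z\sigma_w(1_{i=j}-1_{i=j+1})\Big\}.
\end{aligned}
$$
Both have the form (S1) with $\epsilon=\lambda^2$.

Assign height $0$ to the root and height $2j-1$ to block $j$ of $W$. Assign height $2i$ to block $i$ of treated $Z$, and height $2i-2$ to block $i$ of control $Z$. Every edge changes the height by at most one, and every twisted edge meets height $2d$. Lemma S1 therefore applies with $D=4d$. Its conditions hold when $\lambda^2$ is a small constant multiple of $\rho_{4d}$.

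**Completeness.** Choose distinct numbers $r_u\in(0,1)$, one for each witness state. Independently for each proxy, with probability $\iota=1/(100n)$, replace it by $\pm r_u\mathbf e_1$ with a fair sign. When $W$ is replaced and $A=0$, give $Y$ the mean $\mu(m,u)$.

This leaves $\mu$ and $\psi$ unchanged. Assumptions 2.1–2.4 continue to hold after dividing the bridge slopes by $1-\iota$, and the bridge functions are bounded by $3$. Each new proxy value reveals $M_1$ and has positive probability in every cell of $(A,M_2)$, so all four completeness conditions hold. The remaining assumptions of WBC hold because this is an independent-errors model on their graph, with positive conditional probabilities for $A$, $M_1$ and $M_2$.

The replacement changes the law of the sample by at most $2n\iota=1/50$ in total variation. The two mixtures, with $\psi=\pm b^3\lambda^2$, are thus within $1/3$. Any estimator consequently has error at least $b^3\lambda^2$ with average probability at least $1/3$. ∎

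### S3 Proof of Proposition 4.1

Use half of the sample for the pilots. Take $1/4$-nets of the two unit spheres, each with at most $9^{k+2}$ points. For each pair $(u,v)$ of net points, estimate $u^\top K_iv$ by the median of $J$ block means. By Chebyshev's and Hoeffding's inequalities, its error is $O(\sqrt{J/n})$ except with probability $e^{-J/8}$. Take $J$ to be a sufficiently large multiple of $k$. Then all errors are $O(\sqrt{k/n})$ with probability at least $1-\alpha/2$.

Choose a matrix that minimizes the largest discrepancy from these estimates. The operator norm is at most twice the maximum over the nets, so this matrix is within $O(\sqrt{k/n})$ of $K_i$. Its best approximation of rank at most $d+2$, which we call $\tilde K_i$, is at most twice as far. If there are fewer than $J$ observations, take $\tilde K_i=0$ and use $\|K_i\|\le\sqrt{C_0}$. This proves the first part of (4.1) for large $C_1$.

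Condition on such pilots, and split the other half of the sample into $8d$ parts. Each part gives unbiased estimates $\hat\Delta_i$ with
$$
E\langle u,(\hat\Delta_i-\Delta_i)v\rangle^2\lesssim\frac{\|u\|^2\|v\|^2}{n\tau^2}\lesssim\frac{\|u\|^2\|v\|^2}{k}.\tag{S4}
$$
Summing over an orthonormal basis of vectors $u$ gives $E\|\hat\Delta_iv\|^2\lesssim\|v\|^2$. The same bounds hold for transposes.

An inner product $\langle we,w'e'\rangle$ has the form $\langle e,L_1\cdots L_se'\rangle$ with $s\le8d$. Estimate $L_j$ from part $j$, leaving factors $\Pi$ unchanged. The error is
$$
\sum_j\big\langle e,\ L_1\cdots L_{j-1}(\hat L_j-L_j)\hat L_{j+1}\cdots\hat L_s\,e'\big\rangle .
$$
By independence and (S4), each term has second moment $O(1/k)$. The number of words and basis vectors is bounded in terms of $d$. Chebyshev's inequality, a union bound and bilinear extension complete the proof. ∎

### S4 Proofs of Proposition 4.2 and Theorem 4.1

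Let $P_W$ project onto the $W$ coordinates. Since $W\perp\!\!\!\perp(A,Z,M_2)\mid M_1$, the range of $P_WK_i^\top$ lies in $\mathcal W$. Hence $K_i$ has rank at most $d+2$. Conditional independence of $Z$ and $W$, together with Assumption 2.2, gives the moment condition of Proposition 4.1 for $X_{am}=2I(A=a,M_2=m)\xi\varphi^\top$.

On the event (4.1), every formula satisfies $\|f\|\le|f|$. Every $v\in V_0$ is a formula of size $O(\|v\|)$. On $\mathbb V_W$, applying $P_W$ subtracts components along $e_1$ and $e_Y$, so it increases size by at most a constant factor.

*Proof of Proposition 4.2.* Let $S$ be the matrix with columns $P_WK_i^\top e/\tau$, over all $i$ and $e\in\mathcal B$. Let $H\subset\mathcal W$ be spanned by its left singular vectors with singular value above $\delta$. Since $\bar w>\varepsilon$, we have $\dim H\ge1$.

Each such singular vector is $v=Sc$ with $\|c\|\le1/\delta$. Hence
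$$
v=\tilde v+\sum_{i,e}c_{i,e}P_W\Delta_i^\top e,\qquad\tilde v\in V_0 .
$$
The sum has size $O(1/\delta)$ and $\|v\|=1$, so $\|\tilde v\|\lesssim1/\delta$. Thus $v$ is a formula of size $O(1/\delta)$.

Since $\Pi\tilde K_i=0$, the contractions
$$
G_{ij}=P_W\Delta_i^\top\Pi\Delta_j=\tau^{-2}P_WK_i^\top\Pi K_j
$$
have range in $\mathcal W$. Suppose that $\|(I-P_H)G_{ij}v\|>\delta^2$ for some $i,j$ and some $v$ that is $e_1$, $e_Y$ or a current basis vector of $H$. Then normalize this vector and add it to the basis of $H$. Each such step multiplies the largest size by $O(\delta^{-2})$ and adds at most three to the word length. There are at most $d-1$ steps.

At termination, every unit vector of $H$ is a formula of size $O(\delta^{-(2d-1)})$, with words of length at most $3d-2$. Moreover,
$$
\|(I-P_H)S\|\le\delta,\qquad\|(I-P_H)G_{ij}x\|\lesssim\delta^2\|x\|\quad\text{for }x\in H+\operatorname{span}(e_1,e_Y).\tag{S5}
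$$

Obtain $g$ from $h$ by keeping the intercepts and projecting the slopes onto $H$. Any component $r$ of $R(g)$ can be written in two ways:
$$
r=\sum_jK_jx_j=\sum_iK_iy_i .
$$
In the first, which is the definition, $x_j\in H+\operatorname{span}(e_1,e_Y)$. In the second, obtained by subtracting $R(h)=0$, we have $y_i=P_Wy_i\perp H$. All these vectors have bounded norm.

The second expression and (S5) give $|\langle e,r\rangle|\lesssim\tau\delta$ for $e\in\mathcal B$. Using both expressions,
$$
\|\Pi r\|^2=\tau^2\sum_{i,j}\langle y_i,G_{ij}x_j\rangle\lesssim\tau^2\delta^2 .
$$
Hence $\|r\|\lesssim\varepsilon$. ∎

*Proof of Theorem 4.1.* If $\rho_{4d}$ exceeds a fixed constant, the estimator $0$ suffices because $|\psi|\le1$. We may therefore assume that $n$ is large and $\varepsilon\asymp\rho_{4d}$. Work on the event (4.1), and note that $\gamma\lesssim\delta^{4d}$.

For $i=(a,m)$,
$$
\big\|E_a[I(M_2=m)W]\big\|^2=\sum_{e\in\mathcal B\setminus\{e_1,e_Y\}}\langle e_0,K_ie\rangle^2+\tau^2\|\Pi\Delta_i^\top e_0\|^2 .
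$$
By (4.1), each $\langle e_0,K_ie\rangle$ with $e\in\mathcal B$ is estimated within $\tau\gamma$, and $\|\Pi\Delta_i^\top e_0\|$ is estimated within $\sqrt\gamma$. So $\bar w$ is estimated within $C_3\varepsilon$ for a constant $C_3$. Use the threshold $(C_3+1)\varepsilon$ in step 1.

Suppose that the procedure stops at step 1. Then $\|E[W\mid A,M_2]\|\lesssim\varepsilon$, so the mean of $h_0(W,m)$ or $h_1(W)$ in any cell is its intercept plus $O(\varepsilon)$. Using $R(h)=0$,
$$
\psi=E_0h_1=E_1h_0+O(\varepsilon)=\sum_m\langle e_0,K_{1m}e_1\rangle\frac{\langle e_0,K_{0m}e_Y\rangle}{\langle e_0,K_{0m}e_1\rangle}+O(\varepsilon).
$$
The denominators are at least $1/B$, and each entry is estimated within $\tau\gamma\lesssim n^{-1/2}$. The plug-in estimate thus has error $O(\varepsilon)$.

Otherwise $\bar w>\varepsilon$. Take $g$ from Proposition 4.2, and write each component as $(I-\Pi)g+\Pi g$. By (4.3), each component of $R(g)/\tau$ is a vector of $V_0$ plus a formula of size $O(\delta^{-(2d-1)})$ and bounded norm. Since $\|R(g)\|/\tau\lesssim1$, that vector of $V_0$ also has bounded norm. So $g$ is feasible in step 3 if the constant in $N$ is large enough. The minimizer then satisfies
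$$
\|R(\hat g)\|^2/\tau^2\lesssim\delta^2+\gamma N^2\lesssim\delta^2 .
$$
By (4.2), $|E_0\hat g_1(W)-\psi|\lesssim\varepsilon$. Step 4 adds an error $O(\tau\gamma N)=O(\varepsilon)$. ∎

### S5 Proofs of Theorem 5.1 and Corollary 5.1

**Lower bound.** Let $U$ be uniform on $d+1$ states, and let $\chi_1,\dots,\chi_d$ be an orthonormal basis of its mean-zero functions. Define $\omega_j$, $\chi_+$, $b$ and the coding of the proxies as in Section S2. Write $a=2A-1$.

Given $U$ and the uniform coordinates $z,w$, draw $(t,a)$ with density $1+t\sigma_z\lambda\chi_i+ab\lambda\chi_+$. Then draw $(s,y)$ with density $1+s\sigma_w\lambda\omega_j+y\beta(b\lambda\chi_d-ab^2\lambda^2)$. For small $\lambda$ this law is in $\mathcal C(k,d,4)$, with
$$
h=\beta(\Lambda_W/4-b^2\lambda^2),\qquad q=2-\Lambda_Z/2,\qquad\theta=-\beta b^2\lambda^2 .
$$
Averaging over $U$ gives the density
$$
1+\lambda^2\big\{b\,as\,\sigma_w1_{j=1}+ts\,\sigma_z\sigma_w(1_{i=j}-1_{i=j-1})+b\,ty\,\beta\sigma_z1_{i=d}\big\}.
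$$
An odd cycle through the root must join block $1$ of $W$ to block $d$ of $Z$. It therefore has at least $2d+1$ edges. Lemma S1, with $\lambda^2$ a small multiple of $\rho_{2d+1}$, gives the lower bound.

**Upper bound.** Center $W$ as in Section 4.1. Using a further independent observation $(A^*,Z^*)$, put $K=E[AA^*(1,Z-Z^*)\varphi^\top]$. This equals $E[A\xi^\circ\varphi^\top]$ with $\xi^\circ=P(A=1)\,(1,Z-E_1Z)$.

Express $q$ in the features $\xi^\circ$; its coefficient norm stays bounded. Put $\bar h=h-e_Y$ and $T=K+K^\top$. The bridge equations give
$$
T\bar h=0,\qquad Tq=e_1+\theta e_Y,\qquad\langle\bar h,e_1\rangle=\theta,\qquad\langle\bar h,e_Y\rangle=-1.\tag{S6}
$$
Apply Proposition 4.1 to $K$. The matrix $KP_W$ has rank at most $d$, the vector $Ke_1$ is a multiple of $e_0$, and $Ke_Y=Kh$. Hence $\Pi K$ and $\Pi K^\top$ each have rank at most $d$, and
$$
\operatorname{rank}(\Pi T)\le2d.\tag{S7}
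$$

Report the value of $\theta$ at any law in the class for which (4.1) holds with the observed pilot and bilinear form. Condition (4.1) is open in $K$, so one may select measurably from a countable dense set of pairs $(K,\theta)$. It suffices to show that two such laws $P,P'$ satisfy
$$
|\theta-\theta'|\lesssim\tau\delta,\qquad\text{where now }\delta=C_4\gamma^{1/(2d+1)}
$$
and $C_4\ge1$ is a large constant. Implicit constants below do not depend on $C_4$. By (S6), $\theta'-\theta=\langle q,(K-K')\bar h'\rangle=O(\tau)$, so we may assume $\delta\le1$.

Write $T=\tilde T+\tau\Delta$, where $\tilde T=\tilde K+\tilde K^\top$. Then $\Delta$ is a contraction that exchanges the two summands. Primes denote values under $P'$. By (4.1),
$$
|\langle f,g\rangle-\langle f',g'\rangle|\le2\gamma|f||g|.\tag{S8}
$$

Starting from $V_0$, let $V_{j+1}$ be spanned by the left singular vectors of $(I-P_{V_0+\dots+V_j})\Delta|_{V_j}$ with singular value above $\delta$. All singular vectors can be chosen to lie in one summand. By induction, unit vectors of $V_j$ are formulas of size $O(\delta^{-j})$, with words of length at most $2j$. For $j\ge1$ their values lie in the range of $\Pi T$, and their values under $P'$ lie in the range of $\Pi T'$.

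Let $J\ge0$ be the first index with $\dim V_{J+1}\le1$, and put $V=V_0+\dots+V_J$. By (S7), $J\le d$. Evaluating the basis formulas under $P'$ defines a linear map $x\mapsto x'$ on $V$. It preserves the two summands and the $V_0$ component. By (S8), for large $C_4$,
$$
\tfrac12\|x\|^2\le\|x'\|^2\le2\|x\|^2 .\tag{S9}
$$

*Case $J=d$.* Here $V_1+\dots+V_J$ has dimension $2d$. By (S7) and (S9), $V$ contains the range of $T$, and the image of $V$ contains the range of $T'$. Both operators are symmetric. Hence $z=P_V\bar h$ satisfies $Tz=0$, and projecting $q'$ onto the image of $V$ gives a bounded $x\in V$ with $T'x'=e_1+\theta'e_Y$. Therefore
$$
\theta-\theta'=\langle T'x',z'\rangle-\langle Tx,z\rangle=\tau\{\langle\Delta'x',z'\rangle-\langle\Delta x,z\rangle\}=O(\tau\gamma\delta^{-2d})=O(\tau\delta).
$$

*Case $J<d$.* At most one singular value at the last step exceeds $\delta$. Let $x_0\in V_J$ be the corresponding right singular vector, or zero if there is none. Put $\nu=(I-P_V)\Delta x_0$.

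For unit $x\in V$, the vector $\Delta x-P_V\Delta x-\langle x,x_0\rangle\nu$ has norm $O(\delta)$ and is a formula of size $O(\delta^{-J})$. Since $\gamma\delta^{-2J}\le\delta^2$, (S8) shows that its value under $P'$ also has norm $O(\delta)$. With $T_V=P_VTP_V$, we obtain
$$
\begin{aligned}
Tx&=T_Vx+\tau\langle x,x_0\rangle\nu+O(\tau\delta\|x\|),\\
T'x'&=(T_Vx)'+\tau\langle x,x_0\rangle\nu'+O(\tau\delta\|x\|).
\end{aligned}\tag{S10}
$$

Let $q^1=P_Vq$ and $h^1=P_V\bar h$. Define $q^2,h^2\in V$ by $\langle q^2,x\rangle=\langle q',x'\rangle$ and $\langle h^2,x\rangle=\langle\bar h',x'\rangle$. These vectors are bounded by (S9), and $q^i\in\mathbb V_Z$, $h^i\in\mathbb V_W$. Write $\theta_1=\theta$ and $\theta_2=\theta'$.

Take inner products of (S10) with the bridge vectors and use (S6). This gives scalars $a_i,b_j$ such that, for bounded $x\in V$,
$$
\begin{aligned}
\langle e_1+\theta_ie_Y,x\rangle&=\langle q^i,T_Vx\rangle+a_i\langle x,x_0\rangle+O(\tau\delta),\\
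0&=\langle h^j,T_Vx\rangle+b_j\langle x,x_0\rangle+O(\tau\delta).
\end{aligned}
$$
Put $x=h^j$ in the first line and $x=q^i$ in the second, and subtract:
$$
\theta_j-\theta_i=a_i\langle h^j,x_0\rangle-b_j\langle q^i,x_0\rangle+O(\tau\delta).
$$
Because $x_0$ lies in one summand, one of the two terms on the right vanishes for all $i,j$. Thus the $2\times2$ matrix $(\theta_j-\theta_i)$ is within $O(\tau\delta)$ of a matrix of rank at most one. Both of its singular values equal $|\theta-\theta'|$, so $|\theta-\theta'|\lesssim\tau\delta$.

Finally, $\tau\delta\asymp(k^{1-1/(2d+1)}/n)^{1/2}$. When this exceeds a constant, the estimator $0$ suffices. ∎

*Proof of Corollary 5.1.* The control arm, with confounder $M_1$ and treatment $I(M_2=m)$, belongs to $\mathcal C(k,d,B)$. Theorem 5.1 therefore estimates each $E_0\mu(m,M_1)$ at rate $\rho_{2d+1}$, and the weights in $\psi^{\rm int}$ are estimated by sample proportions. The laws in Section S2 have $\pi_0=1/2$, so they belong to $\mathcal P'$ with $q=2$. Theorems 3.1 and 4.1 then give the rate for $\psi$. ∎
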